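# Successive Linear Programming with Unknown Scaling: The Optimal Dimension-Free Rate for Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing, over a closed convex set, a smooth strongly convex function on $\mathbb R^n$ whose condition number would be at most $\kappa$ after an unknown rescaling of the variables. Given $\kappa$ and crude bounds on the scaling and the initial error, a randomized successive linearization algorithm attains relative accuracy $\epsilon$ with $O(\kappa\log(1/\epsilon))$ subproblems. These are linear programs when the constraints are polyhedral. A preliminary phase uses a number of gradients that is linear in $\kappa$ and logarithmic in $n$. We prove that the rate is optimal among all randomized methods once $n$ exceeds a polynomial in $\kappa$ and $\log(1/\epsilon)$. Thus the $\sqrt\kappa$ rate, which is available when the scaling is known, is lost when it has to be learned. We also show that on certain polytopes every deterministic method needs nearly $n^{1/4}$ gradients to attain accuracy $1/n$, even when $\kappa=2$.

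## 1 Introduction

This paper determines how fast a first order method can converge when it does not know the units in which the variables should be measured. The question is basic to successive linear programming (SLP). Ferris and Zavriev [4] proved that SLP converges linearly with a trust region in any fixed norm; see also [14]. Their rate depends on how well that norm fits the problem, and a change of units can make it arbitrarily slow. Practical codes therefore adjust a separate step bound for each variable [2, 13]. We ask how much any such adjustment can achieve.

The problem is

$$\mathcal P:\quad \min_{x\in X}f(x),$$

where $X\subseteq\mathbb R^n$ is nonempty, closed and convex. Write $\|\cdot\|$ for the Euclidean norm and $\|h\|_d^2:=\sum_i d_ih_i^2$. For $\kappa\ge1$ and $R\ge4$, let $\mathcal F(\kappa,R)$ consist of the differentiable functions for which **some** $d\in[1,R]^n$ satisfies

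$$\tfrac12\|h\|_d^2\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\tfrac\kappa2\|h\|_d^2\qquad\forall x,h\in\mathbb R^n.\tag{1}$$

A *method* is given $X$, $\kappa$, $R$, a point $x^1\in X$ and a positive bound $\Delta\ge f(x^1)-f_{\rm opt}$, but not $d$. It may query $f$ and $\nabla f$ anywhere in $\mathbb R^n$ and perform any computation between queries. It returns a point $\hat x\in X$, which is an *$\epsilon$-solution* if $f(\hat x)-f_{\rm opt}\le\epsilon\Delta$.

If $d$ were known, gradient projection would need $O(\kappa\log(1/\epsilon))$ queries and Nesterov's method $O(\sqrt\kappa\log(1/\epsilon))$; see [12]. For unknown $d$, the closest results we know concern $X=\mathbb R^n$. Kunstner, Portella, Schmidt and Harvey [9] obtain $O(\sqrt n\,\kappa\log(1/\epsilon))$ steps, with an additional backtracking cost proportional to $n$. Gao, Chu, Ye and Udell [5] obtain $O(\kappa\log(1/\epsilon))$ asymptotically, with an overhead that depends polynomially on the conditioning in the original units. For quadratics, Jambulapati et al. [8] compute a nearly optimal scaling at a cost of ${\rm poly}(\kappa)$ matrix-vector products, up to logarithms. After that the $\sqrt\kappa$ rate is available, and one might expect the same for general $f$.

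We prove three results.

* **An algorithm (Theorem 4.2).** With probability $1-\delta$, a randomized method finds an $\epsilon$-solution using $\lceil16\kappa\ln(4/\epsilon)\rceil$ subproblems, each with one gradient. It first spends $O(\kappa J\log(2nJ/\delta))$ gradients on scaling, where $J=\lceil\log_2\log_2R\rceil$.
* **Its optimality (Theorem 5.5).** For large $\kappa$ and $\epsilon\le\kappa^{-3}$, every randomized method needs $\Omega(\kappa\log(1/\epsilon))$ queries on $\mathcal F(\kappa,\kappa)$, even without constraints. The dimension required is polynomial in $\kappa$ and $\log(1/\epsilon)$.
* **The need for randomization (Theorem 6.1).** For infinitely many $n$ there is a polytope on which every deterministic method needs $\Omega(n^{1/4}/\log n)$ queries to find a $1/n$-solution on $\mathcal F(2,n)$. The randomized method needs $O(\log n\log\log n)$.

The second result is the main contribution. Its proof hides about $\sqrt\kappa$ groups of heavily weighted variables in each link of a chain, along which the solution decays over about $\sqrt\kappa$ links. A method that knows $d$ crosses a link at once. Any other method must discover the groups one at a time. Acceleration is known to fail in certain non-Euclidean geometries that are given to the method [1, 6]. Here the geometry is Euclidean up to units, and the failure comes only from not knowing them.

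Assumption (1) is stronger than the error bound used in [4]. Our subproblems also differ from those of [4], since they use nested step bounds with increasing linear costs in place of a single bound.

Several tools are borrowed. The scaling phase is a nonlinear version of Jacobi scaling [15] with random diagonal estimation [3]. That Jacobi scaling at most squares the best condition number of a matrix is shown in [8]. The main phase is Nesterov's scheme with relative errors, in the spirit of [10], and piecewise linear approximation of separable costs is classical [7]. The lower bounds use chains and resisting oracles [11, 12], and dead zones as in [16].

Section 2 collects three lemmas. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 proves that its rate is optimal, and Section 6 treats polyhedral constraints.

## 2 Technical Preliminaries

By standard results [12, Section 2.1], (1) is equivalent to

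$$\|h\|_d^2\le\langle\nabla f(x+h)-\nabla f(x),h\rangle\le\kappa\|h\|_d^2,\tag{2}$$

and it implies

$$|\partial_if(x+h)-\partial_if(x)|\le\kappa\sqrt{d_i}\,\|h\|_d.\tag{3}$$

For $\rho>0$, let $\varphi$ be the convex piecewise linear function that interpolates $s^2/2$ at $0,\pm\rho,\pm2\rho,\pm4\rho,\ldots$

**Lemma 2.1** *If $u\in\partial\varphi(s)$, then the following hold:*

*i.* $us\ge s^2/2$;

*ii.* $|u|\le\frac32|s|+\frac12\rho$;

*iii.* $us-\frac14s^2\ge\frac12u^2-\frac12\rho^2$.

**Proof** Convexity gives $us\ge\varphi(s)\ge s^2/2$. If $|s|<\rho$, then $|u|\le\rho/2$, and (ii) and (iii) follow. Otherwise $\lambda:=u/s$ lies in $[\frac12,\frac32]$, and on this interval $\lambda-\frac14\ge\frac12\lambda^2$. $\square$

Next we describe how curvature is measured. Given a positive vector $w$, draw $\zeta,\zeta'$ independently and uniformly from $[-1,1]^n$, and put

$$Y_i:=\sqrt{w_i}\,{\rm sign}(\zeta_i)\left[\partial_if(x^1+\zeta/\sqrt w)-\partial_if(x^1+\zeta'/\sqrt w)\right],$$

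with division taken componentwise. A *probe* is the average $Z$ of $S:=\lceil40\kappa\rceil$ independent copies of $Y$. It costs $2S$ gradients.

**Lemma 2.2** *If (1) holds and $w\ge d$, then for every $i$*

$$\Pr[Z_i\ge d_i/4]\ge0.4,\qquad\Pr\left[Z_i>\kappa d_i+\sqrt{\kappa d_iw_i}\right]\le0.1.$$

**Proof** Let $g(\zeta):=\sqrt{w_i}\,\partial_if(x^1+\zeta/\sqrt w)$. By (3), $g$ has Lipschitz constant $L:=\kappa\sqrt{d_iw_i}$. The Poincaré inequality for the cube gives ${\rm Var}\,g\le4L^2/\pi^2\le L^2/2$.

Let $\zeta^0$ be $\zeta$ with its $i$th entry set to zero. Then $Y_i=U+V$, where

$$U:={\rm sign}(\zeta_i)(g(\zeta)-g(\zeta^0)),\qquad V:={\rm sign}(\zeta_i)(g(\zeta^0)-g(\zeta')).$$

By (2), $d_i|\zeta_i|\le U\le\kappa d_i\le L$. The variable $V$ is symmetric, and $(\mathbb EV^2)^{1/2}\le L+(2\,{\rm Var}\,g)^{1/2}\le2L$.

The average of the copies of $V$ is nonnegative with probability at least $1/2$. By Chebyshev's inequality, the average of the copies of $|\zeta_i|$ is below $1/4$ with probability at most $4/(3S)<0.1$. This proves the first bound. The average of the copies of $V$ exceeds $L/\sqrt\kappa$ with probability at most $4\kappa/S\le0.1$, which proves the second. $\square$

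The last lemma is used only in Section 5. Let $Q$ be a positive semidefinite quadratic form. Call a function $u\ge0$ on an open convex set *$Q$-tame* if $u$ and $Q-u^2$ are convex. Then $u^2$ has a Lipschitz gradient and $\frac12(u^2)''\le Q(h)$ almost everywhere. Here and below, primes denote derivatives in the direction $h$, and $s_+:=\max(s,0)$.

**Lemma 2.3** *Let $l$ be affine with linear part $l_0$. The following assertions hold.*

*i. The functions $|l|$ and $l_+$ are $l_0^2$-tame.*

*ii. If each $u_j$ is $Q_j$-tame, then $(\sum u_j^2)^{1/2}$ is $(\sum Q_j)$-tame.*

*iii. If $u$ is $Q$-tame and $l\le u$, then $(u+l)_+$ is $(2Q+2l_0^2)$-tame.*

**Proof** Parts (i) and (ii) are immediate. In (iii), the function $(u+l)_+^2$ is convex and has zero gradient wherever it vanishes. Elsewhere $u>0$, so $u$ has a locally Lipschitz gradient. Hence the function is continuously differentiable. Almost everywhere on the part of a line where it is positive, half its second derivative is

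$$(u'+l')^2+(u+l)u''\le2\left((u')^2+uu''\right)+2(l')^2\le2Q(h)+2l_0(h)^2.\qquad\square$$

## 3 The Self-Scaling Linearization Method

For $y\in\mathbb R^n$, consider the subproblem

$$\mathcal{LP}(y):\quad\begin{array}{ll}\min_h&\langle\nabla f(y),h\rangle+\sum_i\varphi(h_i)\\ \text{subject to}&y+h\in X,\\&\|h\|_\infty\le\bar r.\end{array}$$

If a solution has $\|h\|_\infty<\bar r$, there is a multiplier vector $u$ with

$$u_i\in\partial\varphi(h_i)\ \ \forall i,\qquad0\in\nabla f(y)+u+\mathcal N_X(y+h),\tag{4}$$

where $\mathcal N_X$ is the normal cone.

**Algorithm SSLP**

**Parameters** $\kappa$, $R$, $\Delta$ and $\epsilon,\delta\in(0,1)$.

**Input** $x^1\in X$.

**Step 0** (Initialization): Set $w_i:=R$ for all $i$, and

$$J:=\lceil\log_2\log_2R\rceil,\quad q:=\lceil6\ln(2nJ/\delta)\rceil,\quad K:=\lceil16\kappa\ln(4/\epsilon)\rceil,$$

$$\alpha:=\frac1{16\kappa},\quad\rho:=\sqrt{\alpha\epsilon\Delta/n},\quad\bar r:=7\sqrt{6\Delta}/\alpha.$$

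**Step 1** Do the following $J$ times. Take $4q$ independent probes with the current $w$. For each $i$, let $\hat Z_i$ be the $q$th largest of their $i$th entries, and set $w_i:=\max(1,4\hat Z_i)$.

**Step 2** Pass to the variables $\sqrt{2\kappa w_i}\,x_i$, keeping the names $f$, $X$ and $x^1$. Set $v^1:=x^1$.

**Step 3** For $k=1,\ldots,K$, set $y^k:=(x^k+\alpha v^k)/(1+\alpha)$ and solve $\mathcal{LP}(y^k)$ to obtain $h$ and $u$ satisfying (4). Set

$$x^{k+1}:=y^k+h,\qquad v^{k+1}:=(1-\alpha)v^k+\alpha y^k+u/\alpha.$$

**Step 4** Return $x^{K+1}$ in the original units.

If a subproblem is infeasible or its outer bound is active, the algorithm returns $x^1$. We shall see that this can happen only when Step 1 has failed.

## 4 General Case: Convergence Theory

**Lemma 4.1** *Let $f\in\mathcal F(\kappa,R)$. With probability at least $1-\delta$, Step 1 ends with $d\le w\le128\kappa d$.*

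**Proof** Suppose a round starts with $w\ge d$, as the first one does. By Lemma 2.2 and Hoeffding's inequality, each of the bounds

$$d_i/4\le\hat Z_i\le\kappa d_i+\sqrt{\kappa d_iw_i}$$

fails with probability at most $e^{-0.18q}\le\delta/(2nJ)$. If none fails, the next round also starts with $w\ge d$. Thus all the bounds hold in all rounds with probability at least $1-\delta$.

In that event, a round replaces $\gamma:=\max(1,\max_iw_i/(\kappa d_i))$ by at most $8\sqrt\gamma$. Initially $\gamma\le R$, so finally $\gamma\le64R^{2^{-J}}\le128$. $\square$

**Theorem 4.2** *Let $f\in\mathcal F(\kappa,R)$ and $f(x^1)-f_{\rm opt}\le\Delta$. With probability at least $1-\delta$, SSLP returns an $\epsilon$-solution. It solves at most $K$ subproblems and evaluates at most $K+8qSJ$ gradients.*

**Proof** The counts are clear. Assume the conclusion of Lemma 4.1. After Step 2,

$$\tfrac{\alpha^2}2\|h\|^2\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\tfrac14\|h\|^2.\tag{5}$$

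Let $x^*$ solve $\mathcal P$ and put

$$E_k:=f(x^k)-f_{\rm opt}+\tfrac{\alpha^2}2\|v^k-x^*\|^2.$$

Then $E_1\le2\Delta$. We show by induction that

$$E_{k+1}\le(1-\alpha)E_k+\alpha\epsilon\Delta/2.\tag{6}$$

The induction hypothesis gives $E_k\le3\Delta$. Hence $x^k$, $v^k$ and $y:=y^k$ lie within distance $B:=\sqrt{6\Delta}/\alpha$ of $x^*$.

First omit the outer bound from $\mathcal{LP}(y)$. The resulting problem has a solution $h$, and every solution satisfies (4) for some $u$. By (4) and (5), for all $z\in X$,

$$f(z)\ge f(y+h)+\langle u,y-z\rangle+\langle u,h\rangle-\tfrac14\|h\|^2+\tfrac{\alpha^2}2\|z-y\|^2.\tag{7}$$

Take $z=x^*$. Lemma 2.1(i) and (ii), with $\sqrt n\rho\le B$, give

$$\tfrac14\|h\|^2\le B\|u\|\le\tfrac32B\|h\|+\tfrac12B^2.$$

Thus $\|h\|<7B=\bar r$, and the outer bound does not change the solution set.

Now let $p:=(1-\alpha)v^k+\alpha y$, so that $y-(1-\alpha)x^k=\alpha p$. Combine (7) at $z=x^k$ and $z=x^*$ with weights $1-\alpha$ and $\alpha$. By Lemma 2.1(iii),

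$$f(x^{k+1})-f_{\rm opt}\le(1-\alpha)(f(x^k)-f_{\rm opt})-\alpha\langle u,p-x^*\rangle-\tfrac12\|u\|^2-\tfrac{\alpha^3}2\|y-x^*\|^2+\tfrac12n\rho^2.$$

Also

$$\tfrac{\alpha^2}2\|v^{k+1}-x^*\|^2=\tfrac{\alpha^2}2\|p-x^*\|^2+\alpha\langle u,p-x^*\rangle+\tfrac12\|u\|^2.$$

Adding these and using $\|p-x^*\|^2\le(1-\alpha)\|v^k-x^*\|^2+\alpha\|y-x^*\|^2$ proves (6). Therefore $E_{K+1}\le2\Delta e^{-\alpha K}+\epsilon\Delta/2\le\epsilon\Delta$. $\square$

If $\kappa$ is not known, one can run SSLP with the values $1,2,4,\ldots$ and keep the best point. An $\epsilon$-solution is then found within a constant multiple of the same cost, although this gives no stopping test.

## 5 General Case: Optimality of the Rate

In this section $X=\mathbb R^n$, and $c$ and $C$ denote positive absolute constants whose values may change.

Let $m$ be a positive multiple of $3200$; eventually $\kappa$ will be of order $m^2$. The variables form $P$ blocks, each with $2mM$ coordinates. Independently in each block, draw a uniformly random sign vector $\sigma$ and a uniformly random partition of the coordinates into groups $S_1,\ldots,S_{2m}$ of size $M$. Define $\bar d_i:=1$ on the *heavy* groups $S_1,\ldots,S_m$, and $\bar d_i:=m^{-2}$ elsewhere.

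We first work in one block. Let $g_j$ be the restriction of $\sigma$ to $S_j$, normalized to unit length. Define

$$z_j:=\frac{\sum_{l>j}g_l}{\sqrt{2m-j}}\quad(0\le j\le m),\qquad e_0:=z_0,\qquad e_j:=\frac{\sqrt{2m-j}\,g_j-z_j}{\sqrt{2m-j+1}}\quad(1\le j\le m).$$

The pairs $(z_{j-1},e_j)$ and $(g_j,z_j)$ are orthonormal bases of the same plane. Hence, for $\nu=0,\ldots,m$, the lists

$$g_1,\ldots,g_\nu,\ z_\nu,\ e_{\nu+1},\ldots,e_m\tag{8}$$

are orthonormal bases of one subspace. Let $x^\perp$ be the component of $x$ orthogonal to it.

We use the linear forms $\xi_j(x):=\langle e_j,x\rangle$ and $y_j(x):=\langle g_j,x\rangle$, with $y_0:=0$ and $y:=(y_1,\ldots,y_m)$. The *output* $a$ and *input* $b$ of the block are

$$a:=-\sqrt{m+1}\,\xi_m=\langle z_m,x\rangle-\sqrt m\,y_m,\qquad b:=\sqrt2\,\xi_0=\langle z_m,x\rangle+\frac1{\sqrt m}\sum_{j=1}^my_j.$$

Since $z_m$ vanishes on the heavy groups,

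$$\max\left(\|y(h)\|^2,\,m^{-2}\|h\|^2\right)\le\|h\|_{\bar d}^2\le\|y(h)\|^2+\|h^\perp\|^2+m^{-2}\|h\|^2.\tag{9}$$

With $g_0:=0$, the vector $g_{j+1}-g_j$ is orthogonal to all the $e_l$ except $e_j$ and $e_{j+1}$. So, for $0\le j<m$, the form $y_{j+1}-y_j$ is a combination of $\xi_j$ and $\xi_{j+1}$ with nonrandom coefficients, and

$$|y_{j+1}-y_j|\le2\max(|\xi_j|,|\xi_{j+1}|).\tag{10}$$

For a threshold $t\ge0$, define

$$\begin{aligned}
r_j&:=\Big(m^2(y_{j+1}-y_j)^2+m^{-4}\sum_{l=j+1}^m(|\xi_l|-t)_+^2\Big)^{1/2},\qquad0\le j<m,\\
\omega&:=\Big((-\xi_0-t)_+^2+\sum_{j=0}^{m-1}(r_j-2mt)_+^2\Big)^{1/2},\\
H&:=\|x\|^2-\sum_{j=0}^m(|\xi_j|-30m^4t)_+^2,\\
\Phi(x,t)&:=m^{-2}\|x\|^2+H+\omega^2+(2\omega-\xi_0-t)_+^2.
\end{aligned}$$

The four summands of $\Phi$ are nonnegative and convex in $x$. The term $\omega^2$ holds the heavy groups near zero through a chain, so that they are revealed one at a time. The last term supplies curvature while part of that chain is in its dead zone.

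By the Cauchy–Schwarz inequality, $\sqrt m\max_j|y_j|\le(\sum r_j^2)^{1/2}\le\omega+2m^{3/2}t$. Hence

$$|a-b|\le2\omega+4m^{3/2}t.\tag{11}$$

**Lemma 5.1** *The following assertions hold.*

*i. On $t>0$, the gradient of $\Phi$ with respect to $(x,t)$ has Lipschitz constant at most $m^C$.*

*ii. For fixed $t>0$, almost every $x$ and all $h$,*

$$c\|h\|_{\bar d}^2\le\Phi''\le Cm^2\|h\|_{\bar d}^2.$$

**Proof** Each squared term in $\Phi$ is built by the operations of Lemma 2.3. The hypothesis of part (iii) of that lemma holds because $-t\le0$ and $-\xi_0-t\le2\omega$. The resulting quadratic forms have norm at most $m^C$, which proves (i).

For fixed $t$, the same rules show that $\omega$ is tame with respect to $8m^2\|y(h)\|^2+5\|h\|^2$. Thus $\Phi''\le C(m^2\|y(h)\|^2+\|h\|^2)$, and (9) gives the upper bound in (ii).

For the lower bound, put $\Sigma:=\frac12\Phi''$. It dominates half the second derivative of each summand. In particular $\Sigma\ge m^{-2}\|h\|^2$, and

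$$\Sigma\ge\tfrac12H''=\|h^\perp\|^2+\sum_{j:\ |\xi_j(x)|<30m^4t}\xi_j(h)^2.\tag{12}$$

By (9), it remains to prove $\|y(h)\|^2\le C\Sigma$.

Let $\nu$ be the first index with $r_\nu<4mt$, and let $\nu:=m$ if there is none. For $j<\nu$, convexity of $r_j$ gives

$$\tfrac12\left((r_j-2mt)^2\right)''\ge\tfrac12\left((r_j')^2+r_jr_j''\right)\ge\tfrac12m^2(y_{j+1}(h)-y_j(h))^2.$$

Since $y_0=0$, summation and the Cauchy–Schwarz inequality yield

$$\sum_{j\le\nu}y_j(h)^2\le2\Sigma.\tag{13}$$

This suffices if $\nu=m$.

Suppose $\nu<m$. Then $r_\nu<4mt$ implies $|\xi_l(x)|\le5m^3t$ for all $l>\nu$. By (12),

$$\sum_{l>\nu}\xi_l(h)^2\le\Sigma.\tag{14}$$

We claim that

$$\xi_0(h)^2\le5\Sigma.\tag{15}$$

If $|\xi_0(x)|<30m^4t$, this follows from (12). Otherwise we show that $2\omega>\xi_0+t$ and $\omega>0$ at $x$. This is clear when $\xi_0\le-30m^4t$. When $\xi_0\ge30m^4t$, use $|a|=\sqrt{m+1}\,|\xi_m|\le5m^4t$ and (11) to get

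$$\xi_0+12m^4t\le\sqrt2\,\xi_0=b\le2\omega+9m^4t.$$

In both cases the last two summands of $\Phi$ give

$$\Sigma\ge(\omega')^2+(2\omega'-\xi_0(h))^2\ge\xi_0(h)^2/5,$$

which proves (15).

Finally,

$$\sqrt{2m-\nu}\,\langle z_\nu,h\rangle=\sqrt{2m}\,\xi_0(h)-\sum_{j\le\nu}y_j(h),$$

so (13) and (15) give $\langle z_\nu,h\rangle^2\le C\Sigma$. Together with (12)–(14) and the basis (8), this shows $\|y(h)\|^2\le\|h\|^2\le C\Sigma$. $\square$

We now join the blocks. Write $x=(x_1,\ldots,x_P)$, and let $a_p$, $b_p$ and $\Phi_p$ refer to block $p$. For $\tau>0$ and $\beta\ge0$, put

$$t_p:=\tau(\beta^2+\|x_p\|^2)^{1/2},\qquad\bar t_p:=\tau(\beta^2+\|x_{p-1}\|^2+\|x_p\|^2)^{1/2}\quad(p\ge2).$$

With $a_0:=1$ and $\bar t_1:=0$, define

$$F:=\sum_{p=1}^P\phi_p,\qquad\phi_p:=\Phi_p(x_p,t_p)+(a_{p-1}-b_p-3m\bar t_p)_+^2.$$

Note that $F\ge0$ and $F(0)=1$.

**Lemma 5.2** *There is an absolute constant $C_1\ge8$ such that, for $\tau:=m^{-C_1}$ and every $\beta>0$,*

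$$c\|h\|_{\bar d}^2\le\langle\nabla F(x+h)-\nabla F(x),h\rangle\le Cm^2\|h\|_{\bar d}^2.$$

**Proof** First freeze the thresholds at their values at $x$. The coupling terms are convex, and by (9) their second derivatives total at most $Cm^2\|h\|_{\bar d}^2$. So Lemma 5.1 gives both bounds for the frozen function.

Every term that contains a threshold has the form $\Psi(z,t(z))$, where $z$ consists of one or two blocks and $t(z)=\tau(\beta^2+\|z\|^2)^{1/2}$. Here $\Psi$ is positively homogeneous of degree two, and its gradient has Lipschitz constant $L\le m^C$. Hence

$$|\partial_t\Psi|\le2L(\beta^2+\|z\|^2)^{1/2},\qquad\|\nabla t\|\le\tau,\qquad\|\nabla^2t\|\le\tau(\beta^2+\|z\|^2)^{-1/2}.$$

It follows that $z\mapsto\partial_t\Psi(z,t(z))\nabla t(z)$ has Lipschitz constant $4L\tau$. Also, replacing $t(z)$ by $t(z+h)$ changes $\nabla_z\Psi$ by at most $L\tau\|h\|$. Each block occurs in at most three terms, so releasing the thresholds changes the inner product by at most $15L\tau\|h\|^2$. By (9), this is less than half the frozen lower bound when $C_1$ is large enough. $\square$

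Fix this $\tau$. The next lemma shows that the minimizer decays slowly along the blocks.

**Lemma 5.3** *Let $\ell:=m/3200$ and $P=N\ell$ for a positive integer $N$. If $\beta>0$ is sufficiently small, then every $x$ with $|\xi_m(x_P)|\le t_P$ satisfies*

$$F(x)-\min F\ge c\,m^{-4}4^{-N}.$$

**Proof** First take $\beta=0$. The function $F$ is then a limit of functions with a common modulus of strong convexity, so it has a unique minimizer $x^*$. Evaluate all quantities at $x^*$, and set $\phi_0:=0$.

We have $\|x_p^*\|\le m\sqrt{\phi_p}$. Also, $\sqrt{\phi_p}$ bounds both $a_{p-1}-b_p-3m\bar t_p$ and the value of $\omega$ in block $p$. Since $7m^{5/2}\tau\le1$, (11) gives

$$a_{p-1}-a_p\le4\sqrt{\phi_p}+\sqrt{\phi_{p-1}}.\tag{16}$$

Next, a block equal to $\lambda z_m$ with $\lambda\ge0$ has $y=0$ and $a=b=\lambda$. For such a block,

$$\omega^2\le m^{-3}\lambda^2,\qquad H\le60m^4\sqrt{m+1}\,\tau\lambda^2\le m^{-2}\lambda^2,$$

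and so $\Phi\le7m^{-2}\lambda^2$. Suppose $a_p>0$. For each $i\ge1$, replace block $p+i$ of $x^*$ by the block of this kind with $\lambda=a_p(1-i/m)_+$. This leaves $\phi_1,\ldots,\phi_p$ unchanged, so optimality of $x^*$ gives

$$\sum_{i>p}\phi_i\le8a_p^2/m.\tag{17}$$

Put $A_j:=a_{j\ell}$, so that $A_0=1$. We prove by induction that $A_{j+1}\ge A_j/2$. For $j\ge1$, (17) and the induction hypothesis give

$$\sqrt{\phi_{j\ell}}\le A_{j-1}/20\le A_j/10.\tag{18}$$

The outer inequality also holds for $j=0$. Summing (16) over $\ell$ consecutive blocks and using (17), we obtain

$$A_j-A_{j+1}\le5\sqrt{8\ell/m}\,A_j+A_j/10\le A_j/2.$$

This completes the induction. Thus $A:=A_N\ge2^{-N}$, and (18) gives $\|x_P^*\|\le mA/10$.

Now let $\beta>0$, still writing $x^*$ for the minimizer at $\beta=0$. For $x$ as in the statement,

$$A/m\le|\xi_m(x_P^*)|\le\|x-x^*\|+\tau\left(\beta+mA/10+\|x-x^*\|\right).$$

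For small $\beta$ this gives $\|x-x^*\|\ge A/(3m)$. By uniform strong convexity, the minimizer of $F$ tends to $x^*$ as $\beta\to0$. Its distance from $x$ is therefore at least $A/(4m)$ for small $\beta$, and Lemma 5.2 and (9) complete the proof. $\square$

There are finitely many outcomes of the random choices, so we may fix one $\beta>0$ that works for all of them.

**Lemma 5.4** *Let $T+1\le P(m+1)$ and $M\ge10P^2(m+1)^2/\tau^2$. If a deterministic method makes $T$ queries to $F$, then with probability at least $9/10$ its output satisfies $|\xi_m(\hat x_P)|\le t_P$.*

**Proof** List the vectors $e_0,\ldots,e_m$ of the first block, then those of the second, and so on. Regard $F$ as a function of the corresponding coordinates $\xi$ and of the block norms. Let $F^s$ be obtained by replacing the coordinates after position $s$ by zero, while keeping the block norms. Thus $F^s$ depends only on the first $s$ listed vectors.

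Call $x$ *$s$-blind* if each listed coordinate in position $s$ or later is smaller in absolute value than the threshold $t_p$ of its block. This is an open condition. We claim that $F=F^s$ at every $s$-blind point. Indeed, for both functions the following terms vanish:

* the terms $(|\xi_j|-t_p)_+$ and $(|\xi_j|-30m^4t_p)_+$ for these coordinates;
* the term $(r_j-2mt_p)_+$ whenever $\xi_j$ is one of them, by (10);
* the last two summands of $\Phi_p$ whenever all the coordinates of block $p$ are among them;
* each coupling term whose output coordinate $\xi_m$ is one of them, since $\sqrt{m+1}+\sqrt2\le3m$.

No remaining term involves a position after $s$, which proves the claim.

Simulate the method by answering its $s$th query with $F^s$, and regard its output as query $T+1$. Then query $s$ depends only on the first $s-1$ listed vectors. Condition on these, and let $e$ be a listed vector in position $s$ or later, in block $p$. We show that, for fixed $x_p$,

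$$\mathbb E\langle e,x_p\rangle^2\le\|x_p\|^2/M.\tag{19}$$

If no vector of block $p$ has been fixed, (19) follows because the signs are independent and $\|e\|_\infty^2\le1/M$. Otherwise the conditioning fixes $\sigma$ and some initial groups $S_1,\ldots,S_j$ with $j<m$. Let $U$ be the set of remaining coordinates. The componentwise product of $\sigma$ and $e$ is a unit vector supported on $U$, with zero sum and exchangeable entries. Its second moment matrix therefore has norm $1/(|U|-1)\le1/M$, and again (19) holds.

By Markov's inequality and a union bound, with probability at least

$$1-\frac{P^2(m+1)^2}{M\tau^2}\ge\frac9{10},$$

query $s$ is $s$-blind for every $s\le T+1$. In that event the simulation agrees with the true run, and the output has the stated property. $\square$

**Theorem 5.5** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, $T\ge1$ and $n\ge(\kappa T)^C$, and take $X=\mathbb R^n$, $x^1=0$ and $\Delta=1$. For every randomized method making at most $T$ queries, there is $f\in\mathcal F(\kappa,\kappa)$ with $f(0)-f_{\rm opt}\le1$ such that, with probability at least $9/10$,*

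$$f(\hat x)-f_{\rm opt}\ge c\,\kappa^{-2}e^{-CT/\kappa}.$$

*In particular, for $\epsilon\le\kappa^{-3}$, an $\epsilon$-solution requires $\Omega(\kappa\log(1/\epsilon))$ queries, in a dimension polynomial in $\kappa$ and $\log(1/\epsilon)$.*

**Proof** By Lemma 5.2, there is a nonrandom $\lambda>0$ such that $f(x):=F(\lambda x)$ satisfies (2) with $d=m^2\bar d$ and condition number $C_2m^2$. Here $C_2\ge1$ is absolute, and every $d_i$ is $1$ or $m^2$. Let $m$ be the largest multiple of $3200$ with $C_2m^2\le\kappa$. Then $f\in\mathcal F(\kappa,\kappa)$.

Take $N:=\lceil(T+1)/(\ell m)\rceil$, $P:=N\ell$, and the least $M$ allowed by Lemma 5.4. The dimension $2mMP$ is at most $(\kappa T)^C$. Add $x_i^2/2$ for each surplus variable.

For every fixed random seed of the method, Lemmas 5.3 and 5.4 give an error of at least

$$c\,m^{-4}4^{-N}\ge c\,\kappa^{-2}e^{-CT/\kappa}$$

with probability at least $9/10$ over $f$. Averaging over the seed yields one $f$ with the required property. $\square$

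The proof shows that $F$ and $F^s$ agree in a neighborhood of query $s$. Hence the theorem also holds for methods that receive any other local information, such as Hessians where they exist.

For every $\theta<1$, the theorem excludes a bound of the form

$$O(\kappa^\theta\log(1/\epsilon))+{\rm poly}(\kappa,\log n).$$

To see this, fix a large $\kappa$ and let $\epsilon\to0$, with $\log n=O(\log\log(1/\epsilon))$. Thus learning a nearly optimal scaling cheaply and then accelerating, which is possible for quadratics [8], is impossible for general functions.

## 6 Special Case: Polyhedral Constraints

On $[-\bar r,\bar r]$, the function $\varphi$ has $O(\log(2n\kappa/\epsilon))$ linear pieces. Write each $h_i$ as a sum of bounded variables, one for each piece. When $X$ is polyhedral, $\mathcal{LP}(y)$ is then a linear program, and $u$ is, up to sign, the multiplier of the equations defining these sums. Eliminating $h$ leaves the original constraint rows with repeated columns, so network structure, for example, is preserved.

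Thus linear programming subproblems suffice for the optimal rate. We finish by showing that the random choices in Step 1 cannot be replaced by any deterministic rule.

**Theorem 6.1** *For every $T\ge2$ there are $n=O(T^4\log^3T)$, a polytope $X\subset\mathbb R^n$ and $\Delta>0$ with the following property. For every deterministic method making at most $T$ queries, there is a quadratic $f\in\mathcal F(2,n)$ with $0\le f\le\Delta$ on $X$ and*

$$f(\hat x)-f_{\rm opt}>\Delta/n.$$

**Proof** Let $b$ be the least positive integer with $2^b\ge576(T+1)^3b^2$. Put $s:=(T+1)b$ and $\Lambda:=16s^2$. Index the coordinates by

$$(t,a,j,\eta)\in\{1,\ldots,T+1\}\times\{0,1\}^b\times\{1,\ldots,b\}\times\{0,1\}.$$

Then $n=2s2^b=O(T^4\log^3T)$ and $n>17s^2$. Call $t$ the *stage* of a coordinate and $(t,a)$ its *cell*.

For a sequence $A=(a^1,\ldots,a^{T+2})$ of binary words with $a^1=0$, let $v(A)$ be the indicator vector of the $s$ coordinates $(t,a^t,j,a_j^{t+1})$. Let $I(A)$ be the disjoint set of $s$ coordinates $(t,a^t,j,1-a_j^{t+1})$. Define $X$ to be the convex hull of all the $v(A)$.

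We choose $A$ during the run. Let $\Pi_t$ be the orthogonal projector onto the span of the first $t$ queries, with $\Pi_0=0$, and let $\mathbf e_i$ denote the coordinate vectors. On receiving query $t$, choose $a^{t+1}$ to minimize the sum of $\|\Pi_t\mathbf e_i\|^2$ over the cell $(t+1,a^{t+1})$. After seeing the output $\hat x$, choose $a^{T+2}$ so that $I(A)$ contains whichever of the two coordinates $(T+1,a^{T+1},1,\eta)$ is larger in $\hat x$.

For $i\in I(A)$ in stage $t$, let $u_i:=\mathbf e_i-\Pi_{t-1}\mathbf e_i$, and define

$$G(x):=\|x\|^2+\Lambda\sum_{i\in I(A)}\langle u_i,x\rangle^2,\qquad f:=\tfrac{18}{25}G.$$

The vectors $u_i$ from stages after $t$ are orthogonal to query $t$. That query can therefore be answered once $a^{t+1}$ is chosen, and all the answers agree with $f$.

Each stage has $2^b$ cells, and $\|\Pi_t\mathbf e_i\|$ is nondecreasing in $t$. Hence

$$\sum_{i\in I(A)}\|u_i-\mathbf e_i\|^2\le2^{-b}\,{\rm trace}\,\Pi_T\le\frac1{36\Lambda}.$$

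Let $d_i:=1+\Lambda$ on $I(A)$ and $d_i:=1$ elsewhere. The triangle inequality gives

$$\left|\sqrt{G(h)}-\|h\|_d\right|\le\|h\|/6\le\|h\|_d/6.$$

Since $(7/5)^2<2$, we have $\frac12\|h\|_d^2\le f(h)\le\|h\|_d^2$. Thus $f\in\mathcal F(2,n)$ and $f_{\rm opt}\le f(v(A))\le s$. Moreover $f\le\Delta:=17s^3$ on $X$.

Consider any other sequence $A'$. If it differs from $A$ in its first $T+1$ words, the first difference gives $v(A')$ a unit entry in $I(A)$ at a stage $t\le T$. Otherwise $v(A')$ has a unit entry in one of the two coordinates $(T+1,a^{T+1},1,\eta)$, as does $v(A)$. By convexity and the choice of $a^{T+2}$, it follows that $\sum_{i\in I(A)}\hat x_i\ge1/2$. Therefore

$$f(\hat x)\ge\frac\Lambda2\cdot\frac1{4s}=2s,$$

and $f(\hat x)-f_{\rm opt}\ge s>\Delta/n$. $\square$

This polytope is a linear image of the unit flow polytope of a layered network of polynomial size, so its subproblems are linear programs of polynomial size. On the same problems, SSLP finds a $1/n$-solution with probability $9/10$ using $O(\log n\log\log n)$ gradients.

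We have not determined the sharp exponent of $n$ in Theorem 6.1. We also do not know whether a deterministic method can match Theorem 4.2, up to logarithms, when there are no constraints.
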